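# Ternary Singular Value Decomposition as an Asymptotically Optimal Form of Winograd Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many multiplications an exact convolution needs when its input and output transforms have entries in $\{\pm1,0\}$, that is, when it is a lossless Ternary SVD (TSVD). Let $\mu(r,s)$ be the least number of multiplications per output for a kernel of length $r$, over all tile sizes, when $s$ additions per output are allowed. For $2\le r=o(\log s/\log\log s)$ we prove

$$\mu(r,s)=1+(1+o(1))\,(r-1)\,\frac{\log\log s}{\log s}.$$

Ternary transforms thus attain Winograd's limit of one multiplication per output, and we find the exact rate of approach. For longer kernels the answer jumps. If $r=\lfloor(\log s)^\alpha\rfloor$, then $\mu(r,s)$ tends to $1$ for $0<\alpha<1$ and to $2$ for $1<\alpha<2$. The upper bounds come from a general transition from integer to ternary transforms. The lower bounds are arithmetic and cover all algorithms with integer transforms.

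## 1 Introduction

Convolution takes most of the arithmetic in many neural networks, and multiplication is its most expensive instruction. Fast algorithms therefore transform the input, multiply pointwise by numbers precomputed from the kernel, and transform back. Only the pointwise products are counted as multiplications. This count is fair when both transforms consist of additions alone.

Existing methods follow three lines. The first is interpolation (Toom 1963; Cook 1966), brought to neural networks by Lavin and Gray (2016). It computes $m$ outputs of an $r$-tap filter, a task denoted $F(m,r)$, with the optimal $m+r-1$ multiplications (Winograd 1980). Its constants grow quickly with $m$, which limits it to small tiles (Barabasz et al. 2018). The second line keeps the constants small by using cyclotomic moduli or nesting, and pays with more multiplications (Agarwal and Cooley 1977; Meng and Brothers 2019; He et al. 2024; see Ju and Solomonik 2019). The third searches for ternary factors directly, by greedy fitting or by training (O'Leary and Peleg 1983; Tschannen, Khanna, and Anandkumar 2018; Reddy 2026).

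Chen et al. (2023) connect these lines. They call a factorization $U\operatorname{diag}(S)V$ with ternary $U,V$ a Ternary SVD, and observe that Winograd's $F(2\times2,3\times3)$ is a lossless instance. They also compare tiles by experiment, and their greedy approximation does best on the smallest one. This suggests a basic question. *Can a lossless TSVD on a large tile approach Winograd's bound, and how many additions does that take?*

We know of no earlier answer, even for two taps. Lower bounds over finite fields (Kaminski and Bshouty 1989) do not apply, because $S$ may have denominators, as it already does in $F(2,3)$. Bounds on the conditioning of Vandermonde matrices (Pan 2016) concern only algorithms based on interpolation.

This paper makes the following contributions:

- We show that any factorization with integer factors becomes ternary, at no asymptotic cost in rank, when it is applied to many inputs at once.
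- We find the tradeoff between additions and multiplications for short kernels, including the constant in the second-order term.
- We show that two multiplications per output is a threshold. Any fixed number below two requires $e^{\Omega(r)}$ additions per output, whereas $2+o(1)$ is possible with $\exp(r^{1/2+o(1)})$.

## 2 Preliminary

### 2.1 Lossless TSVD of a Convolution Tile

Let $P_n\cong\mathbb Q^n$ be the space of rational polynomials of degree less than $n$. For a kernel $w\in P_r$, let $\mathcal W(w):P_m\to P_{m+r-1}$ be multiplication by $w$. Its transpose is the unfolded matrix of the tile $F(m,r)$. Transposition only exchanges the two factors of a TSVD, so we work with $\mathcal W(w)$ and still call $m$ the number of outputs.

An *algorithm* of *rank* $K$ for $F(m,r)$ consists of integer matrices $U,V$ and nonzero rational linear forms $\ell_1,\dots,\ell_K$ on $P_r$ such that, for all $w$,

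$$\mathcal W(w)=U\,D(w)\,V,\qquad D(w)=\operatorname{diag}(\ell_1(w),\dots,\ell_K(w)).\tag{1}$$

It is *ternary* if $U$ and $V$ have entries in $\{\pm1,0\}$. The forms $\ell_k$ are unrestricted because they are evaluated offline. In every algorithm $V$ is injective and $U$ is surjective, so $K\ge m+r-1$.

Allowing $U,V$ to depend on the kernel changes nothing for almost every real kernel. Suppose that $\mathcal W(w)=U\operatorname{diag}(S)V$ for one real $w$ whose entries are linearly independent over $\mathbb Q$. Choose $\mathbb Q$-linear maps $\pi_i:\mathbb R\to\mathbb Q$ with $\pi_i(w_j)=\delta_{ij}$. Applying them entrywise gives $\mathcal W(x^i)=U\operatorname{diag}(\pi_iS)V$, which is (1) once zero terms are dropped.

### 2.2 Cost of Additions and Multiplications

We use the cost model of Chen et al. (2023). A TSVD uses $K$ multiplications, and one addition for each nonzero entry of $U$ and $V$. Put

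$$\sigma=\frac{\|U\|_F^2+\|V\|_F^2}{m}.$$

For a ternary algorithm, $\sigma$ is the number of additions per output. At bit-width $d$, one multiplication is charged as $d-2$ additions. The acceleration rate over direct convolution is then

$$\frac{(d-1)\,r}{(d-2)K/m+\sigma}.\tag{2}$$

Let $T(m,r)$ be the least rank of a ternary algorithm for $F(m,r)$. Let $\mu(r,s)$ be the infimum of $K/m$ over all $m$ and all ternary algorithms with $\sigma\le s$. Logarithms are natural, and

$$\lambda(s)=\frac{\log s}{\log\log s}.$$

## 3 Ternary Winograd Convolution

Our main result is the following (proved in section S1.5).

**Theorem 1.** *Let $s\to\infty$, and let $r\ge2$ depend on $s$.*

*(a) We have $\mu(r,s)\to1$ if and only if $r=o(\lambda(s))$. In that case*

$$\mu(r,s)=1+(1+o(1))\,\frac{r-1}{\lambda(s)}.$$

*(b) If $r/\log s\to\infty$, then $\mu(r,s)\ge2-o(1)$.*

*(c) If $r=o(\lambda(s)^2)$, then $\mu(r,s)\le2+o(1)$.*

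*The same statements hold with $T(s,r)/s$ in place of $\mu(r,s)$, for integers $s$.*

### 3.1 Transition Algorithm from Integer to Ternary Form

The construction rests on one fact: *a matrix of zeros and ones can equal a large multiple of the identity plus a matrix of low rank.*

Let $q\ge H$ be a prime, and index rows and columns by the points of the affine plane $\mathbb F_q^2$. Fix $H$ distinct directions. For $1\le h\le H$, let $J_h$ have a one where the two points lie on a common line of direction $h$, including on the diagonal, and zeros elsewhere. Let $J_0$ be the all-ones matrix. For an integer $b$ with $|b|\le H$, define

$$Z_b=\begin{cases}bI+J_0-\sum_{h=1}^{b}J_h,&b>0,\\[2pt] bI+\sum_{h=1}^{|b|}J_h,&b\le0.\end{cases}\tag{3}$$

Up to complementation, these are the adjacency matrices of the classical net graphs (Bose 1963). Their use here was suggested by codes with many disjoint recovery sets (Fazeli, Vardy, and Yaakobi 2015).

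Given $W=U^0\operatorname{diag}(S)V^0$ with integer factors, the transition has three steps.

1. Replace every entry $b$ of $U^0$ and $V^0$ by the block $Z_b$, and repeat every entry of $S$ exactly $q^2$ times.
2. Express each block of the error, relative to $W\otimes I_{q^2}$, as a combination of $J_0,\dots,J_H$.
3. Cancel it with one extra rank-one term for each line and one for $J_0$.

The resulting rank is as follows (proved in section S1.1).

**Theorem 2.** *Let $U^0\in\mathbb Z^{M\times R}$ and $V^0\in\mathbb Z^{R\times N}$ have entries of absolute value at most $H$, and let $q\ge H$ be prime. There are matrices $U,V$ with entries in $\{0,1\}$ and inner dimension*

$$K=Rq^2+MN(Hq+1),$$

*and an integer linear map $S\mapsto S'$, such that for every $S\in\mathbb R^R$,*

$$\big(U^0\operatorname{diag}(S)V^0\big)\otimes I_{q^2}=U\operatorname{diag}(S')V.$$

The matrix $W\otimes I_{q^2}$ is a $1\times1$ convolution unfolded on a $q\times q$ tile. On large tiles, TSVD therefore needs asymptotically no more rank than ordinary SVD.

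**Corollary 1.** *Fix a real matrix $W$, an integer $k\ge1$ and $\varepsilon>0$. For all large primes $q$, the matrix $W\otimes I_{q^2}$ has a TSVD of rank at most $(k+\varepsilon)q^2$ whose operator norm error exceeds that of the rank-$k$ truncated SVD of $W$ by at most $\varepsilon$.*

To see this, approximate the factors of the truncated SVD by rational matrices, move the denominators into $S$, and apply Theorem 2.

### 3.2 Lower Bound near One Multiplication per Output

An integer Vandermonde determinant is divisible by high powers of every small prime, because its nodes collide modulo that prime. This principle underlies generalized factorials (Bhargava 2000) and the $p$-adic determinant method (Heath-Brown 2002). We show that *every* nearly optimal algorithm inherits this divisibility. The reason is that, outside a set of rows of small rank, $V$ has low displacement rank in the sense of Kailath, Kung, and Morf (1979). The proof is in section S1.3.

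**Theorem 3.** *There is an absolute constant $C$ with the following property. Given an algorithm of rank $K$ for $F(m,r)$ with $r\ge2$, put*

$$e=K-(m+r-1),\qquad m'=m-3e-1,\qquad L=\frac{(r-1)\,m'}{K-m}.$$

*If $L\ge1$, then*

$$\log\frac{\|V\|_F^2}{m}\ \ge\ \frac{m'}{m}\,L\,(\log L-C).$$

**Remark 1.** Winograd (1977) showed that algorithms with $e=0$ are essentially interpolation algorithms. Theorem 3 shows that their large constants persist well beyond $e=0$. For example, take $m=r=n$ and $K\le(7/3-\delta)n$ for a fixed $\delta>0$. Then $m'$ and $L$ are both $\Omega(n)$, so $V$ has an entry of size $n^{\Omega(n)}$.

### 3.3 Lower Bound below Two Multiplications per Output

Further from Winograd's bound, the forms $\ell_k$ need not be evaluations at points. We sort them by the order of the linear recurrence they satisfy. Hankel matrices and linear recurrences were used in this way over finite fields by Kaminski and Bshouty (1989). The new difficulty is that the $\ell_k$ can have arbitrary denominators. We avoid it by comparing two kernels, so that only the ratios $\ell_k(w)/\ell_k(w')$ matter (see section S1.4).

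**Theorem 4.** *For every $\delta\in(0,1)$ there are $c>0$ and $r_0$ such that every algorithm for $F(m,r)$ with $r\ge r_0$ and $K\le(2-\delta)m$ has $\sigma\ge\exp(cr)$.*

**Remark 2.** By Theorem 1(c), the constant $2$ cannot be increased.

### 3.4 Optimal Tile and Higher Dimensions

Let $\operatorname{acc}(r,d)$ be the supremum of (2) over all tiles and all ternary algorithms. The next two statements are proved in section S1.6.

**Corollary 2.** *Let $d\to\infty$. If $2\le r=o(\lambda(d))$, then*

$$\operatorname{acc}(r,d)=r\Big(1-(1+o(1))\frac{r-1}{\lambda(d)}\Big).$$

*Tiles of size $d^{1-o(1)}$ attain this expansion, and no tiles of size at most $d^{1-\varepsilon}$ do, for any fixed $\varepsilon>0$. If $r/\log d\to\infty$ and $r=o(\lambda(d)^2)$, then $\operatorname{acc}(r,d)=(1/2+o(1))\,r$.*

**Corollary 3.** *Fix $r\ge2$ and a dimension $n$. Let $K$ be the least rank of a ternary algorithm for an $r\times\dots\times r$ kernel on an $m\times\dots\times m$ tile. As $m\to\infty$,*

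$$\Big(\frac1n-o(1)\Big)\frac{r-1}{\lambda(m)}\ \le\ \frac K{m^n}-1\ \le\ (n+o(1))\,\frac{r-1}{\lambda(m)}.$$

For a $3\times3$ kernel, the optimal number of multiplications per pixel is thus $1+\Theta(\log\log m/\log m)$, compared with $4$ for $F(2\times2,3\times3)$.

## 4 Conclusion and Discussion

We have shown that ternary transforms reach Winograd's limit for every fixed kernel size, and in one dimension we have found the exact rate of approach. Once the kernel is much longer than the logarithm of the addition budget, the number of multiplications per output at least doubles.

These results are asymptotic. The tiles in our construction are too large for practical use, and we make no claim about floating-point stability. The lower bounds concern lossless decompositions. Their interpretation as addition counts uses the TSVD cost model, in which partial sums are not shared between rows.

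Three questions remain. We have not determined $\mu(r,s)$ in the window from $r\asymp\lambda(s)$ to $r\asymp\log s$. The constant in Corollary 3 is open for $n\ge2$. Finally, we do not know whether further jumps follow beyond $r\asymp\lambda(s)^2$, and in particular whether $T(n,n)/n$ is unbounded.

## References

Agarwal, R. C.; and Cooley, J. W. 1977. New algorithms for digital convolution. *IEEE Trans. Acoust. Speech Signal Process.* 25.

Barabasz, B.; Anderson, A.; Soodhalter, K. M.; and Gregg, D. 2018. Error analysis and improving the accuracy of Winograd convolution for deep neural networks. arXiv:1803.10986.

Bhargava, M. 2000. The factorial function and generalizations. *Amer. Math. Monthly* 107.

Bose, R. C. 1963. Strongly regular graphs, partial geometries and partially balanced designs. *Pacific J. Math.* 13.

Chen, B.; Chen, H.; He, J.; Sun, F.; and Jui, S. 2023. Ternary singular value decomposition as a better parameterized form in linear mapping. arXiv:2308.07641.

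Cook, S. A. 1966. *On the Minimum Computation Time of Functions.* PhD thesis, Harvard University.

Fazeli, A.; Vardy, A.; and Yaakobi, E. 2015. PIR with low storage overhead: coding instead of replication. arXiv:1505.06241.

He, L.; et al. 2024. SFC: Achieve accurate fast convolution under low-precision arithmetic. *ICML.*

Heath-Brown, D. R. 2002. The density of rational points on curves and surfaces. *Ann. of Math.* 155.

Ju, C.; and Solomonik, E. 2019. Derivation and analysis of fast bilinear algorithms for convolution. arXiv:1910.13367.

Kailath, T.; Kung, S.-Y.; and Morf, M. 1979. Displacement ranks of matrices and linear equations. *J. Math. Anal. Appl.* 68.

Kaminski, M.; and Bshouty, N. H. 1989. Multiplicative complexity of polynomial multiplication over finite fields. *J. ACM* 36.

Lavin, A.; and Gray, S. 2016. Fast algorithms for convolutional neural networks. *CVPR.* arXiv:1509.09308.

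Meng, L.; and Brothers, J. 2019. Efficient Winograd convolution via integer arithmetic. arXiv:1901.01965.

O'Leary, D. P.; and Peleg, S. 1983. Digital image compression by outer product expansion. *IEEE Trans. Commun.* 31.

Pan, V. Y. 2016. How bad are Vandermonde matrices? *SIAM J. Matrix Anal. Appl.* 37.

Reddy G. P., C. 2026. ExTernD: Expanded-rank ternary decomposition. arXiv:2607.13511.

Toom, A. L. 1963. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Math. Dokl.*

Tschannen, M.; Khanna, A.; and Anandkumar, A. 2018. StrassenNets: Deep learning with a multiplication budget. *ICML.*

Winograd, S. 1977. Some bilinear forms whose multiplicative complexity depends on the field of constants. *Math. Systems Theory* 10.

Winograd, S. 1980. *Arithmetic Complexity of Computations.* SIAM.

---

# Supplemental Materials

## S1 Proof

We write $u_k$ for the $k$-th column of $U$ and $v_k$ for the $k$-th row of $V$. For an index set $B$, the matrices $U_B$ and $V_B$ keep the columns and rows in $B$, respectively. We use the estimates of Chebyshev and Mertens for sums over primes, valid for $x\ge1$:

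$$\sum_{p\le x}\log p=O(x),\qquad \sum_{p\le x}\frac{\log p}{p+1}=\log x+O(1).\tag{S1}$$

### S1.1 Proof of Theorem 2

Two distinct points determine exactly one direction. Hence $\sum_{h=1}^{|b|}J_h$ has diagonal entries $|b|$ and off-diagonal entries in $\{0,1\}$. By (3), every $Z_b$ has entries in $\{0,1\}$.

For distinct $h,h'\ge1$ we have

$$J_h^2=qJ_h,\qquad J_hJ_{h'}=J_0,\qquad J_0J_h=J_hJ_0=qJ_0,\qquad J_0^2=q^2J_0.$$

So the integer span $\mathcal J$ of $J_0,\dots,J_H$ is closed under multiplication, and $Z_aZ_b-abI\in\mathcal J$.

After step 1, block $(i,j)$ of the product is

$$\sum_kS_kZ_{U^0_{ik}}Z_{V^0_{kj}}=W_{ij}I+\sum_{h=0}^Hc_{ijh}(S)\,J_h,$$

where the $c_{ijh}$ are integer linear forms. For $h\ge1$, the matrix $J_h$ is the sum of $\mathbf 1_\Lambda\mathbf 1_\Lambda^\top$ over the $q$ lines $\Lambda$ of direction $h$. The matrix $J_0$ is a single such term, with $\Lambda$ the whole plane.

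The error in this block is therefore cancelled by $Hq+1$ terms $(e_i\otimes\mathbf 1_\Lambda)(e_j\otimes\mathbf 1_\Lambda)^\top$ with coefficients $-c_{ijh}(S)$. There are $MN$ blocks, which gives the stated $K$. ∎

### S1.2 A Determinant Lemma

**Lemma 1.** *Let $V$ be an integer matrix with $m$ columns and rank $m$, and let $d_1,\dots,d_m$ be the diagonal entries of its Smith normal form.*

*(i) We have $\sum_i\log d_i\le\frac m2\log(\|V\|_F^2/m)$.*

*(ii) Let $p$ be prime, and let $Y\subseteq\mathbb Q^m$ be a subspace such that $Vy\equiv0\pmod{p^t}$ for all $y\in Y\cap\mathbb Z^m$. Then $p^t$ divides at least $\dim Y$ of the $d_i$.*

*Proof.* (i) The product of the $d_i$ divides every $m\times m$ minor, and some such minor is nonzero. By Hadamard's inequality and the AM–GM inequality, its absolute value is at most $(\|V\|_F^2/m)^{m/2}$.

(ii) After unimodular changes of basis, the hypothesis says that $p^t\mid d_iy_i$ for all $i$. So $p\mid y_i$ whenever $p^t\nmid d_i$. The lattice $Y\cap\mathbb Z^m$ is a direct summand of $\mathbb Z^m$, so its reduction modulo $p$ has dimension $\dim Y$. This reduction is supported on the coordinates with $p^t\mid d_i$. ∎

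### S1.3 Proof of Theorem 3

Since $U$ is surjective, $\dim\ker U=e$. For $w\in P_{r-1}$ and $f\in P_{m-1}$, equation (1) gives

$$\Delta(w,f):=D(w)V(xf)-D(xw)Vf\ \in\ \ker U.\tag{S2}$$

**Step 1: the rows whose forms are not point evaluations have small rank.** Let $G$ be the set of $k$ for which the forms $w\mapsto\ell_k(w)$ and $w\mapsto\ell_k(xw)$ on $P_{r-1}$ are linearly dependent. Let $B$ be its complement.

For $k\in B$, the expression $\ell_k(w)\ell_k(xw')-\ell_k(w')\ell_k(xw)$ is a nonzero polynomial in $(w,w')$. Fix $w,w'\in P_{r-1}$ at which none of these polynomials vanishes. Diagonal matrices commute, so

$$\big(D(w)D(xw')-D(w')D(xw)\big)Vf=D(w')\Delta(w,f)-D(w)\Delta(w',f).$$

As $f$ ranges over $P_{m-1}$, the right side stays in a space of dimension at most $2e$. Since $P_{m-1}$ has codimension one in $P_m$,

$$\operatorname{rank}V_B\le2e+1.\tag{S3}$$

**Step 2: the remaining rows have small displacement.** For $k\in G$ there are coprime integers $a_k,b_k$ with $b_k\ell_k(x^{i+1})=a_k\ell_k(x^i)$ for $0\le i\le r-2$. Hence

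$$\ell_k(x^i)=c_ka_k^ib_k^{r-1-i}\qquad(0\le i\le r-1)$$

for some $c_k\ne0$. Let $\mathbf a,\mathbf b,\mathbf c$ be the corresponding diagonal matrices on $\mathbb Q^G$. Define

$$\partial f=\mathbf bV_G(xf)-\mathbf aV_Gf,\qquad E_j=\sum_{i=0}^{j-1}\mathbf a^i\mathbf b^{j-1-i}\,\partial(P_{m-1}).$$

The restriction of $\Delta(x^i,f)$ to $G$ is $\mathbf c\,\mathbf a^i\mathbf b^{r-2-i}\partial f$. Thus (S2) gives $\dim E_{r-1}\le e$.

If $j\ge r-1$, cover $\{0,\dots,j-1\}$ by $\lceil j/(r-1)\rceil$ subintervals of length $r-1$. This writes $E_j$ as a sum of that many linear images of $E_{r-1}$. If $j<r-1$, choose a rational $\theta$ with $\mathbf a+\theta\mathbf b$ invertible. Then $(\mathbf a+\theta\mathbf b)^{r-1-j}$ embeds $E_j$ in $E_{r-1}$. In both cases,

$$\dim E_j\le e+\frac{je}{r-1}.\tag{S4}$$

Fix $j<m$. For $g=\sum_{i\le j}g_ix^i$, write $\hat g(a,b)=\sum_ig_ia^ib^{j-i}$. We claim that for $g,h\in P_{j+1}$ and $f\in P_{m-j}$,

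$$\hat h(\mathbf a,\mathbf b)V_G(gf)-\hat g(\mathbf a,\mathbf b)V_G(hf)\in E_j.\tag{S5}$$

The left side is bilinear and alternating in $(g,h)$, so it suffices to take $g=x^i$ and $h=x^{i'}$ with $i>i'$. It then equals the telescoping sum

$$\sum_{l=i'}^{i-1}\mathbf a^l\mathbf b^{j-1-l}\,\partial\big(x^{i+i'-1-l}f\big),$$

which lies in $E_j$.

**Step 3: divisibility.** Let $p$ be a prime and $t\ge1$, with $j=t(p+1)<L$. Note that $L\le m'<m$. Take $g=(x^p-x)^t$. Then

$$\hat g(a,b)=(a^pb-ab^p)^t\equiv0\pmod{p^t}$$

for all integers $a,b$. Take $h$ to be a monic integer polynomial of degree $j$ that is irreducible modulo $p$. Since $j\ge2$, we have $p\nmid\hat h(a,b)$ whenever $a,b$ are coprime.

Let $F$ be the space of $f\in P_{m-j}$ for which both the vector in (S5) and $V_B(gf)$ vanish. Put

$$\beta=1+\frac e{r-1}=\frac{K-m}{r-1},$$

so that $\beta L=m'$. By (S3) and (S4),

$$\dim F\ge m-j-\Big(e+\frac{je}{r-1}\Big)-(2e+1)=\beta(L-j).$$

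Let $y=gf$ be an integer vector with $f\in F$. Since $g$ is monic, $f$ has integer coefficients. For $k\in G$ we have

$$\hat h(a_k,b_k)\,v_k(y)=\hat g(a_k,b_k)\,v_k(hf),$$

so $p^t\mid v_k(y)$. For $k\in B$ we have $v_k(y)=0$. Lemma 1(ii), applied to $Y=gF$, shows that $p^t$ divides at least $\beta(L-t(p+1))$ of the $d_i$.

**Step 4: summing over primes.** Comparison with an integral gives

$$\sum_{t\ge1}\max\{L-t(p+1),0\}\ge\frac{L^2}{2(p+1)}-L.$$

By Lemma 1(i) and (S1),

$$\frac m2\log\frac{\|V\|_F^2}m\ \ge\ \sum_i\log d_i\ \ge\ \beta\sum_{p\le L}\Big(\frac{L^2}{2(p+1)}-L\Big)\log p\ \ge\ \frac{\beta L^2}2(\log L-C).$$

Substituting $\beta L=m'$ proves the theorem. ∎

### S1.4 Proof of Theorem 4

We first state the comparison of two kernels. Here $\nu_2$ is the 2-adic valuation, with $\nu_2(0)=\infty$.

**Lemma 2.** *Let $U\in\mathbb Z^{m\times K}$ and $V\in\mathbb Z^{K\times m}$. Let $D,D'$ be rational diagonal matrices such that $UDV\in GL_m(\mathbb Z)$ and $UD'V$ is an integer matrix. Let $\tau\ge1$ be an integer, and suppose that $D'_{kk}\ne0$ and $\nu_2(D_{kk}/D'_{kk})\ge\tau$ for all $k$ in a set $A$. Then $2^\tau$ divides at least*

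$$2m-2\operatorname{rank}V_{A^c}-|A|$$

*diagonal entries of the Smith normal form of $V$.*

*Proof.* Consider the pairs $f,f'\in\ker V_{A^c}$ with $DVf=D'Vf'$. This condition consists of $|A|$ linear equations, so the pairs form a space of at least the stated dimension.

Applying $U$ gives $f=(UDV)^{-1}(UD'V)f'$. Thus $f'$ determines $f$, and $f$ is integral whenever $f'$ is. For integral $f'$ and $k\in A$, the integer

$$v_k(f')=\frac{D_{kk}}{D'_{kk}}\,v_k(f)$$

is divisible by $2^\tau$. For $k\notin A$ we have $v_k(f')=0$. Now apply Lemma 1(ii) to the space of all such $f'$. ∎

Say that a form $\ell$ on $P_r$ has *order at most $\rho$* if some nonzero $\psi\in P_{\rho+1}$ satisfies $\ell(\psi z)=0$ for all $z\in P_{r-\rho}$. This property persists when $\rho$ increases. The *order* of $\ell$ is the least such $\rho$.

Put $Q=\lceil28/\delta\rceil$ and assume $r\ge Q^Q$. One of the $Q$ intervals $(Q^i,Q^{i+1}]$, $0\le i<Q$, contains the orders of at most $K/Q$ of the forms $\ell_k$. Call it $(\rho,n]$, so that $n=Q\rho$. Let $G$, $I$ and $B$ be the sets of indices whose orders are at most $\rho$, in $(\rho,n]$, and greater than $n$, respectively.

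**Step 1: the forms of large order.** Given $w_1,\dots,w_n\in P_{r-n+1}$, define the $n\times n$ matrices

$$H_k=\big(\ell_k(x^iw_j)\big)_{0\le i<n,\ 1\le j\le n}.$$

For $k\in B$, the pairing $(z,w)\mapsto\ell_k(zw)$ on $P_n\times P_{r-n+1}$ has zero left kernel, since otherwise the order would be less than $n$. So $\det H_k$ is a nonzero polynomial in the $w_j$. Choose the $w_j$ so that $H_k$ is invertible for every $k\in B$. For $k\in G$, the left kernel contains $\psi P_{n-\rho}$, so $\operatorname{rank}H_k\le\rho$.

By (1), the matrix $\sum_kH_k\otimes u_kv_k$ represents the map

$$(f_j)_j\longmapsto\Big(x^i\sum_jw_jf_j\Big)_i.$$

This map factors through $P_{m+r-1}$, so its rank is at most $m+r-1\le K$. Subtracting the terms in $G$ and $I$ gives

$$\operatorname{rank}\sum_{k\in B}H_k\otimes u_kv_k\ \le\ K+\rho K+\frac{nK}Q\ \le\ \frac{3nK}Q.$$

The matrix on the left equals $(I_n\otimes U_B)\,\mathcal H\,(I_n\otimes V_B)$, where $\mathcal H$ is invertible of size $n|B|$. By Sylvester's inequality, its rank is at least $n(\operatorname{rank}U_B+\operatorname{rank}V_B-|B|)$. Therefore

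$$2\min\{\operatorname{rank}U_B,\operatorname{rank}V_B\}\le|B|+\frac{3K}Q.\tag{S6}$$

**Step 2: the forms of small order.** Let $g$ be the product of all nonzero polynomials of degree at most $\rho$ with coefficients in $\{0,1\}$. Put

$$t=\Big\lfloor\frac{r-1}{\rho\,2^{\rho+1}}\Big\rfloor,\qquad w=g^t.$$

Then $w$ is monic and lies in $P_r$. Take $r_0$ so large that $t>Q$.

Fix $k\in G$, and let $\tilde\ell_k$ be a multiple of $\ell_k$ with coprime integer coefficients. Scale its polynomial $\psi\in P_{\rho+1}$ in the same way. One factor of $g$ then equals $\psi+2\psi_1$, where $\psi_1$ is an integer polynomial of degree at most $\rho$. Expanding the $t$ copies of this factor gives

$$w=\psi z+2^tz'$$

with integer polynomials $z\in P_{r-\rho}$ and $z'\in P_r$. Hence $2^t\mid\tilde\ell_k(w)$.

Next choose $w'\in P_r$ with independent uniform coefficients in $\{0,\dots,2^Q-1\}$. Each $\tilde\ell_k(w')$ is uniform modulo $2^Q$. So for some $w'$, at most $K/Q$ indices $k\in G$ have $2^Q\mid\tilde\ell_k(w')$. Let $A$ be the rest of $G$. Then

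$$\ell_k(w')\ne0\quad\text{and}\quad\nu_2\big(\ell_k(w)/\ell_k(w')\big)\ge t-Q\qquad(k\in A).$$

**Step 3: comparison.** Let $U'$ consist of the $m$ rows of $U$ that give the coefficients of $x^{\deg w},\dots,x^{\deg w+m-1}$. Since $w$ is monic, $U'D(w)V$ is an integer unitriangular matrix. Also, $U'D(w')V$ is an integer matrix. Thus Lemma 2 applies to the pair $(U',V)$ with $\tau=t-Q$, and by transposition to the pair $(V^\top,U'^\top)$.

Suppose that $V_B$ attains the minimum in (S6). The set $A^c$ consists of $B$ and at most $2K/Q$ other indices. Since $|A|+|B|\le K\le(2-\delta)m$,

$$2m-2\operatorname{rank}V_{A^c}-|A|\ \ge\ 2m-K-\frac{7K}Q\ \ge\ \delta m-\frac{14m}Q\ \ge\ \frac{\delta m}2.$$

If $U_B$ attains the minimum, the same estimate holds with $U'^\top$ in place of $V$. In either case, Lemmas 2 and 1(i) give

$$\log\sigma\ge\delta\,(t-Q)\log2.$$

Both $Q$ and $\rho$ are bounded in terms of $\delta$. The right side is therefore at least $cr$ for a suitable $c>0$ and all large $r$. ∎

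### S1.5 Proof of Theorem 1

**Lemma 3.** *$F(L,r)$ has an algorithm of rank $n=L+r-1$ in which all entries of $U$ and $V$ have absolute value at most $(16n)^{n/2}$.*

*Proof.* Put $X=\lceil\sqrt{2n}\rceil\le2\sqrt n$. The number of coprime pairs in $\{1,\dots,X\}^2$ is at least $X^2(1-\sum_pp^{-2})\ge n$. Choose $n$ such pairs $(a_k,b_k)$, and set

$$v_k(f)=b_k^{L-1}f(a_k/b_k),\qquad u_k=\prod_{k'\ne k}(b_{k'}x-a_{k'}).$$

Lagrange interpolation gives (1), with $\ell_k(w)$ a nonzero rational multiple of $w(a_k/b_k)$. All entries are integers of absolute value at most $(2X)^n\le(16n)^{n/2}$. ∎

**Lemma 4.** *Let $m$ be large and $r-1\le L\le\log^2m$. Suppose that $F(L,r)$ has an algorithm of rank $R\le3L$ whose entries are bounded in absolute value by $H\le\sqrt m/\log^7m$. Then*

$$\frac{T(m,r)}m\le\frac RL+O(\log^{-2}m).$$

*Proof.* By Bertrand's postulate, there is a prime $q$ between $\sqrt m/\log^3m$ and twice that number. Cut the input into blocks of length $L$, and pad with zeros until the number of blocks is a multiple of $2q^2$. The padded length is at most $m+2Lq^2=m(1+O(\log^{-4}m))$.

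Split the blocks into groups of $q^2$, so that the block indices within each group have the same parity. The product of $w$ with one block has length $L+r-1\le2L$. So within a group, these products occupy disjoint output coordinates. Each group is therefore a copy of the matrix of $F(L,r)$ tensored with $I_{q^2}$.

By Theorem 2, each group has a ternary algorithm of rank at most $Rq^2+2L^2(Hq+1)$. Per input coordinate, this is at most

$$\frac RL+\frac{4LH}q=\frac RL+O(\log^{-2}m).$$

Take the union of the rank-one terms over all groups, and delete the padded coordinates. ∎

**Upper bound in (a), for $T$.** Write $\lambda=\lambda(m)$ and assume $r=o(\lambda)$. Apply Lemma 3 with $n=\lfloor\lambda\rfloor$ and $L=n-r+1$. For large $m$ we have $\log(16n)\le\log\log m-1$. The entries are then at most $\sqrt m\exp(-\lambda/2)\le\sqrt m/\log^7m$. Lemma 4 gives

$$\frac{T(m,r)}m\le1+\frac{r-1}{n-r+1}+O(\log^{-2}m)=1+(1+o(1))\frac{r-1}\lambda.$$

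**Part (c), for $T$.** Put $a=\lceil\sqrt r\rceil=o(\lambda)$, $b=\lfloor\lambda/2\rfloor$ and $L=ab$. For large $m$ we have $r\le L\le\log^2m$. Set $y=x^a$. A kernel in $P_r$ becomes a polynomial of degree less than $a$ in each of $x$ and $y$. An input in $P_L$ becomes a polynomial of degree less than $a$ in $x$ and less than $b$ in $y$.

Multiply them by the Kronecker product of the algorithms of Lemma 3 for $F(a,a)$ and $F(b,a)$, and then substitute $y=x^a$. The substitution merges at most two coefficients into each output. The resulting algorithm for $F(L,r)$ has rank

$$(2a-1)(a+b-1)\le(2+o(1))L,$$

and its entries are at most $2(16\lambda)^{(3a+b)/2}=m^{1/4+o(1)}$. Lemma 4 gives $T(m,r)/m\le2+o(1)$.

**Passing between $T$ and $\mu$.** A ternary algorithm with $K\le3m$ satisfies

$$\sigma\le\frac Km(2m+r-1)\le3(m+K)\le12m.\tag{S7}$$

Also $\lambda(12m)\sim\lambda(m)$. Taking $m=\lfloor s/12\rfloor$ transfers the two upper bounds to $\mu(r,s)$. Conversely, (S7) transfers the lower bounds below from $\mu$ to $T$.

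**Lower bound in (a).** Consider any sequence of algorithms with $\|V\|_F^2/m\le s$ and $\eta:=K/m-1\to0$. Since $\eta m=e+r-1\ge e+1$, we have $m'\ge(1-3\eta)m$. In Theorem 3 we therefore get

$$L=(1-o(1))\frac{r-1}\eta\to\infty,\qquad (1-o(1))\,L\log L\le\log s.$$

It follows that $L\le(1+o(1))\lambda(s)$, that is,

$$\eta\ge(1-o(1))\frac{r-1}{\lambda(s)}.\tag{S8}$$

Together with the upper bound, this proves the formula in (a). It also shows that $\mu(r,s)\to1$ forces $r=o(\lambda(s))$.

**Part (b).** Fix $\delta\in(0,1)$. Since $r/\log s\to\infty$, eventually $r\ge r_0$ and $\exp(cr)>s$. Theorem 4 then gives $\mu(r,s)\ge2-\delta$. ∎

### S1.6 Proof of Corollaries 2 and 3

*Corollary 2.* Let $\Gamma$ be the infimum of $(d-2)K/m+\sigma$ over ternary algorithms, so that $\operatorname{acc}(r,d)=(d-1)r/\Gamma$. Then

$$\min\{3d,\ (d-2)\,\mu(r,3d)\}\ \le\ \Gamma\ \le\ d\,\mu\Big(r,\frac d{\log^2d}\Big)+\frac d{\log^2d}.$$

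We have $\lambda(3d)\sim\lambda(d/\log^2d)\sim\lambda(d)$ and $\log^{-2}d=o(1/\lambda(d))$. Both formulas now follow from Theorem 1. By (S7), they are attained with $m=\lfloor d/(12\log^2d)\rfloor$.

Finally, a ternary algorithm with $m\le d^{1-\varepsilon}$ and $K/m\to1$ has $\sigma\le12d^{1-\varepsilon}$. By (S8),

$$\frac Km-1\ge\frac{1-o(1)}{1-\varepsilon}\cdot\frac{r-1}{\lambda(d)},$$

so it does not attain the first expansion. ∎

*Corollary 3.* Kronecker products of ternary matrices are ternary, so $K\le T(m,r)^n$. Theorem 1(a) gives the upper bound.

For the lower bound, view the algorithm as multiplying polynomials in $x_1,\dots,x_n$. Restrict to kernels that involve only $x_1$, substitute $x_i=x^{m^{i-1}}$, and drop the terms whose forms vanish. This yields an algorithm for $F(m^n,r)$ of rank at most $K$. Its matrix $U$ is still integral and its matrix $V$ is still ternary. For large $m$ we thus have $\|V\|_F^2/m^n\le K\le2m^n$. Apply (S8) with $s=2m^n$, and note that $\lambda(2m^n)\sim n\lambda(m)$. ∎
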